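\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Prob}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\proof}{\noindent\textit{Proof. }}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\sdG}{\mbox{dyn-}\mathcal{G}}
\newcommand{\pup}{p_\uparrow}
\newcommand{\pdw}{p_\downarrow}
\newcommand{\qup}{q_\uparrow}
\newcommand{\qdw}{q_\downarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\phase}[1]{\smallskip\noindent\underline{#1}}

\title{\textbf{The Optimal Time of Distributed Community Detection\\ in Dynamic Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
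\maketitle

\begin{abstract}
We study how many rounds the nodes of a dynamic random graph need in order to detect their communities. The framework is the dynamic \emph{Planted Bisection Model} $\sdG(n,p,q)$, together with its extension to Markovian links and to any constant number of communities. For $p=\Theta(1/n)$, Clementi, Di Ianni, Gambosi, Natale and Silvestri solved the problem in $O(\log n)$ rounds, and in $O(\log^2 n)$ rounds for Markovian links, provided that $p/q$ is polynomially large.

We remove the polynomial gap and determine the optimal time over all protocols, including the leading constant. For two communities with $p=a/n$ and $q=b/n$, where $a>b\geq0$, it is
\[
(1+o(1))\,\max\left\{\frac{2}{(\sqrt a-\sqrt b)^2}\ ,\ \frac1{\ln(1+\frac{a+b}2)}+\frac2{a+b}\right\}\ln n .
\]
The first term is the time needed by a centralized observer, and the second is the time needed to flood a single message. A formula of the same kind holds for Markovian links with constant expected lifetime, with no mixing-time factor. The protocol uses $O(\log n)$-bit messages when the gap is polynomial, and messages of almost linear size otherwise.
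\end{abstract}

\section{Introduction}

In an opportunistic network, two devices can communicate only during the short periods in which they are in contact. The pattern of contacts reflects the social groups of the owners, and each device would like to learn its own group without help from a server. The contacts thus play two roles: they are the evidence about the groups, and they are the only channel through which this evidence can be shared. We determine how much time each role costs.

\head{The Dynamic Planted Bisection Model.}
We use the model of Clementi et al.\ \cite{CDGNS15}. The node set $[n]$ is split into unknown communities $V_1,\dots,V_r$ of size $n/r$, where $r\geq2$ is a constant. Let $E_t$ be the set of links present in round $t=1,2,\dots$. Every pair of nodes $e$ follows a two-state Markov chain: an absent link is born with probability $b_e$, and a present link dies with probability $\delta_e$. Here $(b_e,\delta_e)=(\pup,\pdw)$ inside a community and $(b_e,\delta_e)=(\qup,\qdw)$ across communities. The chains are independent and stationary, so $e\in E_t$ with probability $\pi_e=b_e/(b_e+\delta_e)$. This is the \emph{edge-Markovian} model. The choice $\pup=1-\pdw=p$ and $\qup=1-\qdw=q$ makes the snapshots independent and gives $\sdG(n,p,q)$.

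Nodes are anonymous and run the same program. They share a clock, know the parameters of the model, and have private random bits. In a round, a node sees its current links in random order, sends a message on each of them, and then reads the messages it has received. The goal is a \emph{good labeling}: every node outputs a finite string, and two strings are equal exactly when the two nodes are in the same community. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-n^{-\Omega(1)}$.

\head{Centralized Algorithms.}
For an observer who sees the whole graph, the threshold for exact recovery in the static model was found by Abbe, Bandeira and Hall \cite{ABH16} and by Mossel, Neeman and Sly \cite{MNS15}. Abbe and Sandon \cite{AS15} extended it to more communities. Avrachenkov, Dreveton and Leskel\"a \cite{ADL20} obtained the corresponding thresholds for sequences of snapshots, including Markovian links. These results do not account for the time needed to bring the data together.

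\head{Distributed Protocols.}
The main theorem of \cite{CDGNS15} gives a label propagation protocol for $\sdG(n,p,q)$ that takes $O(\max\{\log n,\frac{\log n}{pn}\})$ rounds when $q\leq p/n^{\Omega(1)}$. In the edge-Markovian model that protocol waits for the chains to mix between consecutive steps. Its bound becomes $O(\log^2n)$ for $\pup=\Omega(1/n)$ and constant death probabilities.

Later work handles smaller gaps in related models. Averaging \cite{BCNPT17} and majority rules \cite{CNS19,SS19} have been analyzed on static clustered graphs. When one random link is activated at a time, Becchetti et al.\ \cite{BCMNPRT18} label most nodes correctly with polylogarithmic work per node. The closest result is due to Mallmann-Trenn, Musco and Musco \cite{MMM18}, who study the asynchronous analogue of $\sdG(n,p,q)$ with two communities. For a constant ratio $p/q$ and a constant failure probability, they label all nodes with $O(\log^3n)$ interactions per node. The time needed just to spread information in dynamic random graphs is studied in \cite{CMMPS08,CRRZ21}, and for a temporal block model in \cite{BLP26}. To our knowledge, the optimal time of community detection over all distributed protocols had not been determined.

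\head{Our Contribution.}
We assume that, as $n\to\infty$,
\begin{equation}\label{eq:range}
0<\pup\leq n^{-1+o(1)},\quad \frac{\qup}{\pup}\to\theta\in[0,\infty),\quad \pdw\to\alpha>0,\quad \qdw\to\beta>0,\quad (\theta,\beta)\neq(1,\alpha).
\end{equation}
The last condition only says that inner and outer links differ, either in how often they are born or in how long they last. The polynomial gap of \cite{CDGNS15} is a special case of $\theta=0$. Put
\[
d=\frac nr\big(\pup+(r-1)\qup\big),\qquad
D=\frac nr\left(\frac{\pup}{\pup+\pdw}+(r-1)\frac{\qup}{\qup+\qdw}\right).
\]
Asymptotically, $d$ is the expected number of links born at a node in one round and $D$ is its expected degree. Let $\rho$ be the larger root of
\[
(\rho-1)(\rho-D)=d .
\]
We shall see that the set of nodes holding a flooded message grows by a factor $\rho$ per round. For $\ell\geq1$, let
\[
A_\ell=\frac{\alpha(1-\alpha)^{\ell-1}}{1+(r-1)\theta},\qquad
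B_\ell=\frac{\theta\beta(1-\beta)^{\ell-1}}{1+(r-1)\theta},\qquad
h=\sum_{\ell\geq1}\left(\sqrt{A_\ell}-\sqrt{B_\ell}\right)^2>0 .
\]
Among the links born at a node, $A_\ell$ is the fraction that last $\ell$ rounds and lead to its own community, and $B_\ell$ is the same fraction for any one other community. Finally, define
\begin{equation}\label{eq:T}
T^*=\max\left\{\frac{\ln n}{hd}\ ,\ \frac{\ln n}{\ln\rho}+\frac{\ln n}{d}\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume (\ref{eq:range}) and fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a protocol that w.h.p.\ computes a good labeling within $(1+\eps)T^*$ rounds. It uses polynomial local computation and messages of $n^{1+o(1)}$ bits. If $\qup\leq\pup/n^{\Omega(1)}$, messages of $O(\log n)$ bits suffice.
\item[(ii)] For every protocol and every $T\leq(1-\eps)T^*$, w.h.p.\ the labeling after round $T$ is not good. This holds even with unbounded messages, unbounded computation and a shared random string.
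\end{enumerate}
\end{theorem}

In $\sdG(n,p,q)$ we have $D=d$, $\rho=1+d$ and $hd\sim n(\sqrt p-\sqrt q)^2/r$, which gives the formula in the abstract. Theorem \ref{thm:main} improves on \cite{CDGNS15} in three ways.
\begin{itemize}
\item Any constant ratio $p/q\neq1$ suffices. With Markovian links the birth rates may even be equal.
\item For Markovian links with $\pup=\Theta(1/n)$, the time drops from $O(\log^2n)$ to $\Theta(\log n)$.
\item The time is optimal up to a factor $1+\eps$ in the whole range (\ref{eq:range}). For example, for $p=\Theta(\log n/n)$ it is $(1+o(1))\ln n/\ln\ln n$.
\end{itemize}
In the polynomial-gap range the last two gains come with short messages. Outside that range our messages are much longer than those of \cite{CDGNS15,MMM18}. We do not treat death probabilities that tend to zero.

The first term of (\ref{eq:T}) is the known centralized threshold. The new facts are that the second term is also necessary, and that the two costs combine by a maximum. In particular, a distributed protocol is often as fast as a centralized observer. For two communities in $\sdG(n,p,q)$ with $q<p=o(1/n)$, this happens exactly when $\lim p/q\leq7+4\sqrt3$.

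\subsection{A Restricted Setting: Overview}

For the upper bound we fix $\eps\in(0,1/10]$ and obtain $(1+O(\eps))T^*$ rounds, which suffices after rescaling $\eps$. We first assume that
\begin{equation}\label{eq:restricted}
\qup\geq n^{-\eps}\pup ,
\end{equation}
so that messages cross between communities quickly. Section \ref{sec:general} removes this assumption.

A natural protocol would observe the graph for $\ln n/(hd)$ rounds and then send all observations to all nodes. It pays the sum of the two durations, and all-to-all communication is slower than flooding one message. We avoid both losses as follows. The first $O(\eps T^*)$ rounds already determine the community of almost every node, so only this short prefix is flooded. While it spreads, each node keeps watching its own links. At the end, the node computes an approximate partition from the prefix and uses its own links to decide which class it belongs to.

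The difficulty is that different nodes receive different parts of the prefix. Moreover, the part received by $v$ depends on the very links that $v$ uses for its decision. We show that the errors of all the computed partitions lie in one small set, which is determined shortly after the prefix ends. The later links can then be analyzed with this set fixed. The same set lets all nodes agree on the names of the classes.

\section{A Restricted Setting: Formal Description}\label{sec:restricted}

Write $L=\ln n$ and $\tau=L/\ln(1+d)$. By (\ref{eq:range}) we have $b_e/2\leq\pi_e=O(b_e)$, so $D$ and $n\pup$ are both $\Theta(d)$. Evaluating $x(x+1-D)-d$ at $x=d$ and at $x=D$ shows that $\rho-1$ lies between $d$ and $D$. Hence
\begin{equation}\label{eq:scales}
\tau\to\infty,\qquad L\leq d\tau=n^{o(1)},\qquad L/\ln\rho=\Theta(\tau),\qquad T^*=\Theta(\tau).
\end{equation}
The positive constants $c,C$, and those in $O(\eps)$ and $O(\eps\tau)$, depend only on $r,\theta,\alpha,\beta$. Other constants may also depend on $\eps$. A set of nodes is \emph{small} if it has at most $n^{1-\gamma}$ elements for a constant $\gamma>0$, which may decrease from one statement to the next. We always take $n$ large enough.

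For $A,B\geq0$, the supremum of $A(1-e^{-w})+B(1-e^w)$ over real $w$ is $(\sqrt A-\sqrt B)^2$. We can therefore fix a constant $M$ and constant weights $w_0=0,w_1,\dots,w_M$ such that
\begin{equation}\label{eq:weights}
\sum_{\ell=1}^M\Big(A_\ell(1-e^{-w_\ell})+B_\ell(1-e^{w_\ell})\Big)\geq(1-\eps)h .
\end{equation}
The sum is positive, so we can also fix $\ell^*\leq M$ with $A_{\ell^*}\neq B_{\ell^*}$.

A pair has \emph{type} $\ell\in\{1,\dots,M\}$ in the interval $(s,s+j+M]$ if its link is absent in round $s$, is next born by round $s+j$, and then lasts exactly $\ell$ rounds. In all other cases it has type $0$. Suppose that $dj=n^{o(1)}$ and that the link is absent in round $s$. Given the past, the probability of type $\ell\geq1$ is $(1-(1-b_e)^j)\,\delta_e(1-\delta_e)^{\ell-1}$, which equals
\begin{equation}\label{eq:types}
\frac{rdj}{n}(A_\ell+o(1))\ \text{ inside a community},\qquad
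\frac{rdj}{n}(B_\ell+o(1))\ \text{ across communities}.
\end{equation}

Each node draws an identifier uniformly from $[n^3]$ and attaches it to all its messages. The identifiers are distinct w.h.p., and we condition on this event. A node then knows the types of all its pairs.

\medskip\noindent\textbf{Stage I: Spreading}

\phase{Phase 1: Recording.}
This phase ends at time $t_1=1+\lceil\eps\tau\rceil+M$. Let $H$ be the graph of the pairs that have type $\ell^*$ in $(1,t_1]$. The \emph{record} of a node consists of its identifier and those of its $H$-neighbors.

Put $\Lambda=d\lceil\eps\tau\rceil$, so that $\eps L\leq\Lambda=n^{o(1)}$. By (\ref{eq:types}), $H$ has independent edges, with probability $\frac{r\Lambda}n(A_{\ell^*}+o(1))$ inside a community and $\frac{r\Lambda}n(B_{\ell^*}+o(1))$ across communities. W.h.p.\ all records together take $O(n\Lambda L)=n^{1+o(1)}$ bits.

\phase{Phase 2: Flooding.}
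In every later round, each node sends all the records it holds. The phase ends at time $T=\lceil T^*+C_1\eps\tau\rceil$, where $C_1$ is a large constant independent of $\eps$. Let $t_2=t_1+\lceil\eps\tau\rceil$. The next theorem is proved in App.\ \ref{app:flood}.

\begin{theorem}\label{thm:flood}
There is a set $S$, determined by $E_1,\dots,E_{t_2}$, with the following properties. Call a node \emph{informed} if it holds the record of every node outside $S$. Then w.h.p.\ $S$ is small, the set of uninformed nodes is small at time $L/\ln\rho+O(\eps\tau)$, and every node is informed at time $T$.
\end{theorem}

\noindent\textbf{Stage II: Labeling}

\smallskip\noindent This stage needs no communication.

\phase{Phase 3: Clustering.}
Let $U$ be the set of nodes whose records $v$ holds. Node $v$ applies the following procedure to the induced graph $H[U]$, breaking ties arbitrarily.
\begin{enumerate}
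\item Compute a best rank-$r$ approximation of the adjacency matrix, by truncating its singular value decomposition. Identify each node with its row in this approximation.
\item Let $R=\Lambda^{0.9}/\sqrt n$. Repeat $r$ times: among the balls of radius $2R$ centered at a row, take one containing the most unassigned rows, and make these rows a class. Put the leftover rows in the first class.
\item Repeat $\lceil\log_2n\rceil$ times: simultaneously move every node to the class in which it has the most neighbors (the fewest, if $A_{\ell^*}<B_{\ell^*}$).
\end{enumerate}
Spectral partitioning followed by local improvement is classical, as is its analysis on a well-behaved core of the graph \cite{AK97,M01,C10}. We need the following version, which is uniform in $U$. The proof is in App.\ \ref{app:cluster}.

\begin{theorem}\label{thm:cluster}
W.h.p.\ there is a small set $W\supseteq S$, determined by $H$ and $S$, with the following property. For every $U\supseteq[n]\setminus S$, the classes computed from $H[U]$ agree with the communities outside $W$.
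\end{theorem}

\phase{Phase 4: Weighted Vote.}
Node $v$ gives each other node $u$ the weight $w_\ell$, where $\ell$ is the type of $uv$ in $(t_2,T]$. It selects a class of largest total weight and outputs the smallest identifier in that class. The next theorem is proved in App.\ \ref{app:vote}.

\begin{theorem}\label{thm:vote}
W.h.p.\ all nodes compute the same smallest identifier for the class of each community, and every node selects the class of its own community.
\end{theorem}

\head{Overall Completion Time.}
By (\ref{eq:scales}), $T=(1+O(\eps))T^*$. This proves Theorem \ref{thm:main}(i) under (\ref{eq:restricted}). The labels can be taken in $\{1,\dots,r\}$ by ranking the classes according to their smallest identifiers.

\section{The General Setting}\label{sec:general}

\head{Polynomial Gaps.}
Suppose now that $\qup<n^{-\eps}\pup$. We use the minimal-label rule and the majority rule of \cite{CDGNS15}, with a different schedule. The first rule is stopped just after the smallest identifier of each community has reached most of that community, before smaller identifiers from outside can take over. Let $t'=L/\ln\rho+O(\eps\tau)$ be the time specified in App.\ \ref{app:min}. Initially, the label of a node is its identifier. In every round each node sends its identifier and its label.
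\begin{itemize}
\item Up to round $t'$, each node replaces its label by the smallest label it has seen, its own included.
\item For the next $\lceil(1+\eps)L/d\rceil$ rounds the labels are frozen. Node $v$ gives one vote to each distinct node it is linked to in this period, ignoring its neighbors of round $t'$. It outputs the label with the most votes.
\end{itemize}

\begin{theorem}\label{thm:min}
If $\qup<n^{-\eps}\pup$, this protocol w.h.p.\ computes a good labeling.
\end{theorem}

The proof is in App.\ \ref{app:min}. The time is again at most $(1+O(\eps))T^*$, and messages have $O(\log n)$ bits. If $\qup\leq\pup/n^{\Omega(1)}$, this case applies for all sufficiently small $\eps$. This completes Theorem \ref{thm:main}(i).

\head{Dense Graphs.}
Consider $\sdG(n,p,q)$ with any $p>1/n$ and $q/p\to\theta\neq1$. Each endpoint of a link can attach to its message a fresh bit that equals $1$ with probability $(np)^{-1/2}$. The links with two ones form $\sdG(n,1/n,q/(np))$. Thus the bound $O(\max\{\log n,\frac{\log n}{pn}\})$ of \cite{CDGNS15} holds for every $p>0$ without the polynomial gap.

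\head{Arbitrary Initial Graphs.}
Under (\ref{eq:range}), $|1-b_e-\delta_e|$ is bounded away from $1$. From any initial graph, the snapshot is therefore within total variation distance $1/n$ of stationarity after $O(\log n)$ rounds. So the upper bound holds from any initial graph after a single wait of $O(\log n)$ rounds.

\section{Optimality of the Completion Time}\label{sec:lower}

A protocol can always wait, so it suffices to prove Theorem \ref{thm:main}(ii) for $T=\lfloor(1-\eps)T^*\rfloor$. There is one case for each term of (\ref{eq:T}). The first is the centralized bound \cite{ABH16,MNS15,ADL20}. For completeness, App.\ \ref{app:central} proves it in the form we need, by the usual argument of swapping two nodes.

\begin{theorem}\label{thm:central}
If $T^*=L/(hd)$, every protocol w.h.p.\ fails at time $\lfloor(1-\eps)T^*\rfloor$.
\end{theorem}

The second case needs a different argument. At time $(1-\eps)L/\ln\rho$ a typical node has heard from about $n^{1-\eps}$ others, so for $\eps<1/2$ two typical nodes already share a great deal of information. It is also not enough that each node sees a vanishing fraction of the graph, since there are balanced Boolean functions that can be evaluated while reading each input bit with vanishing probability \cite{BSW05}. We show that the nodes nevertheless cannot correlate their decisions.

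Fix the shared random string, if there is one. The \emph{state} of a node consists of its private random bits and everything it has seen.

\begin{theorem}\label{thm:variance}
Let $t\leq(1-\eps)L/\ln\rho$. For each node $v$, let $f_v\in[0,1]$ be a function of its state after round $t$. Then
\[
\Var\Big(\sum_vf_v\Big)\leq n^{2-\eps+o(1)},
\]
uniformly over all protocols and all such functions.
\end{theorem}

\noindent\textit{Idea of the proof} (see App.\ \ref{app:variance} for the proof).
We generate the graph by deleting a fraction $1/L$ of the linked pairs from a slightly denser graph. Once the denser graph is known, each $f_v$ depends on a set of variables fixed in advance, and this bounds the conditional variance. A maximal correlation argument in the style of Witsenhausen \cite{W75} shows that the expected conditional variance is at least $1/L$ times the whole variance. \qed

By symmetry, all nodes have the same output distribution. Theorem \ref{thm:variance} thus implies that at time $t$ all communities have nearly the same proportion of each label. Some nodes then have no link for almost $L/d$ further rounds and cannot revise their choice. Such isolated nodes are also the basis of the $\Omega(\frac{\log n}{pn})$ bound in \cite{CDGNS15}. App.\ \ref{app:causal} combines the two facts.

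\begin{theorem}\label{thm:causal}
Every protocol w.h.p.\ fails at time $\lfloor(1-\eps)(L/\ln\rho+L/d)\rfloor$.
\end{theorem}

Theorems \ref{thm:central} and \ref{thm:causal} give Theorem \ref{thm:main}(ii). We also obtain a sharp transition for approximate labelings, at a time that does not depend on $h$. For labels in $\{1,\dots,r\}$, the \emph{accuracy} is the fraction of correctly labeled nodes under the best matching of labels to communities.

\begin{corollary}
Assume (\ref{eq:range}) with $\theta>0$. In $(1-\eps)L/\ln\rho$ rounds, every protocol w.h.p.\ has accuracy at most $1/r+n^{-\Omega(1)}$. In $(1+\eps)L/\ln\rho$ rounds, some protocol w.h.p.\ has accuracy $1-n^{-\Omega(1)}$.
\end{corollary}

\proof Let $x_z$ be the probability that a node outputs $z$, which is the same for all nodes. By Theorem \ref{thm:variance} and Chebyshev's inequality, w.h.p.\ each community has at most $x_zn/r+n^{1-\eps/4}$ nodes with label $z$. Summing along any matching gives the first claim. For the second, stop Phase 2 at the intermediate time of Theorem \ref{thm:flood}, and let each informed node output the rank of the class containing it. By Theorem \ref{thm:cluster} and the first paragraph of App.\ \ref{app:vote}, w.h.p.\ all informed nodes outside $W$ are correct. Now rescale $\eps$. \qed

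\section{Conclusions}

In the sparse dynamic planted partition model, the optimal time of distributed community detection is the larger of the centralized recovery time and the flooding time. Two questions remain. We have not tried to minimize the message length in Section \ref{sec:restricted}, and we do not know the smallest length that allows time $(1+o(1))T^*$. It would also be interesting to find the optimal time when the death probabilities tend to zero, so that the graph is almost static.

\appendix

\section{Useful Tools}

An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is $1-n^{-\omega(1)}$. If $X$ is a sum of independent indicators with mean $\mu$, then $\Ex e^{\lambda X}\leq\exp(\mu(e^\lambda-1))$ for all real $\lambda$. We use this inequality and the resulting Chernoff bounds without further comment. For instance, w.o.p.\ a given snapshot has maximum degree at most $\sqrt n$.

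We generate the chains from independent birth coins and death coins, one of each for every pair and round. The birth coin is consulted when the link was absent in the previous round. We say that $v$ \emph{meets} $u$ in $(s,s+j]$ if a birth coin of $uv$ shows heads in one of these rounds. Meetings in $(s,s+j]$ are independent of $E_1,\dots,E_s$. A meeting implies that the link is present in some round of $[s,s+j]$.

\begin{lemma}\label{lem:meet}
Let $dj=n^{o(1)}$, condition on the past up to round $s$, and fix a set $U$. The number $X$ of nodes of $U$ that $v$ meets in $(s,s+j]$ has mean $\mu=(1-o(1))\,j\sum_{u\in U\setminus\{v\}}b_{uv}$. For every constant integer $k\geq1$,
\[
\Prob{X\geq k}\leq\mu^k,\qquad \Prob{X\leq k}\leq n^{o(1)}e^{-\mu}.
\]
In particular, if $U$ is small, then $\Prob{X\geq k}\leq n^{-3}$ for some constant $k$.
\end{lemma}

\proof The variable $X$ is a sum of independent indicators with means $1-(1-b_{uv})^j=(1-o(1))jb_{uv}$. The first inequality is a union bound over sets of $k$ nodes. For the second, take $z=1/(1+\mu)$. Then $\Prob{X\leq k}\leq z^{-k}\,\Ex z^X\leq e(1+\mu)^ke^{-\mu}$, and $\mu\leq n^{o(1)}$. Finally, $|U|\leq n^{1-\gamma}$ gives $\mu\leq n^{-\gamma+o(1)}$. \qed

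\begin{lemma}\label{lem:growth}
Let the variables $Z_j\geq0$ and the events $\mathcal E_0\supseteq\mathcal E_1\supseteq\cdots$ be adapted to a filtration $(\mathcal F_j)$, with $Z_0$ deterministic. Let $\nu\geq1$. Suppose that on $\mathcal E_j$ we have $Z_j\leq K$ and
\[
\Ex[e^{-\lambda Z_{j+1}}\mid\mathcal F_j]\leq e^{-\lambda\nu Z_j}\qquad\text{for all }\lambda\in(0,1/L].
\]
Then $\Prob{\mathcal E_j}\leq\exp((K\nu^{-j}-Z_0)/L)$.
\end{lemma}

\proof The sequence $\mathbf 1_{\mathcal E_j}\exp(-\nu^{-j}Z_j/L)$ is a supermartingale, and on $\mathcal E_j$ it is at least $\exp(-K\nu^{-j}/L)$. \qed

\begin{lemma}[{\cite[Theorem 5.2]{LR15}}]\label{lem:spectral}
Let $\mathbf A$ be the adjacency matrix of a random graph on $n$ nodes with independent edges, each of probability at most $\Delta/n$, where $\Delta\geq c_0\ln n$ for a constant $c_0>0$. With probability at least $1-1/n$, we have $\|\mathbf A-\Ex\mathbf A\|=O(\sqrt\Delta)$, where the hidden constant depends only on $c_0$.
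\end{lemma}

We also use the \emph{Hoeffding decomposition} \cite{ES81}. A square-integrable function $f$ of finitely many independent variables is a sum of orthogonal components $f^J$, indexed by the sets $J$ of variables. The component $f^J$ depends only on the variables in $J$, and it has mean zero in each of them when the others are fixed. The map $f\mapsto f^J$ is linear, and $f^J=0$ if $f$ does not depend on some variable in $J$. In particular, $\Var f=\sum_{J\neq\emptyset}\Ex(f^J)^2$.

\section{Proofs of the Protocol's Analysis}

\subsection{The Growth of a Flooded Message}\label{app:cones}

The \emph{cone} of a node $u$ from time $s$ is defined by $I_s=\{u\}$, with $I_{t+1}$ consisting of $I_t$ and its neighbors in $E_{t+1}$. Put $I_{s-1}=\emptyset$ and $N_t=I_t\setminus I_{t-1}$.

We explore the cone by revealing, in round $t+1$, only the pairs between $I_t$ and its complement. In this subsection all conditional probabilities refer to this exploration. Under the conditioning, distinct pairs remain independent. Consider a pair $e$ from $I_t$ to its complement. If its endpoint in $I_t$ belongs to $I_{t-1}$, the link was absent in round $t$, so it is present in round $t+1$ with probability $b_e$. If the endpoint belongs to $N_t$, the pair has never been examined, so the probability is $\pi_e$. Thus $|N_{t+1}|$ is a sum of independent indicators whose mean is at most
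\[
m_t=D|N_t|+d|I_{t-1}| .
\]
If $I_t$ is small, the mean is $(1-o(1))m_t$. To see this, let $x_w$ be the sum of the link probabilities between $w\notin I_t$ and $I_t$. Then $x_w=o(1)$, node $w$ joins with probability at least $1-e^{-x_w}$, and $\sum_wx_w\geq(1-r|I_t|/n)m_t$.

Let $\kappa=\rho-D=d/(\rho-1)=\Theta(1)$, and define $Z_t=|N_t|+\kappa|I_{t-1}|=\Theta(|I_t|)$. Since $\rho=D+\kappa$ and $\rho\kappa=d+\kappa$, we have
\begin{equation}\label{eq:Z}
Z_{t+1}=\kappa|I_t|+|N_{t+1}|,\qquad \rho Z_t=\kappa|I_t|+m_t .
\end{equation}
Moreover, $m_t/(\rho Z_t)\leq\min\{1,Cd\}=O(\ln\rho)$. Consequently,
\begin{equation}\label{eq:error}
\rho Z_t\pm o(1)\,m_t=\rho^{1\pm o(1)}Z_t ,
\end{equation}
uniformly in $t$ and in the history.

\begin{lemma}\label{lem:upper}
Let $j=O(\tau)$.
\begin{enumerate}
\item[(a)] W.o.p.\ $|I_{s+j}|\leq n^{o(1)}\rho^j$. The same holds in any dynamic graph with independent pairs in which the link probabilities of the exploration are at most $1+o(1)$ times those above.
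\item[(b)] The expected number of nodes of $I_{s+j}$ outside the community of $u$ is $O(jn\qup\rho^j)$.
\end{enumerate}
\end{lemma}

\proof (a) For $0<\lambda\leq1/L$, (\ref{eq:Z}) and (\ref{eq:error}) bound the conditional expectation of $e^{\lambda Z_{t+1}}$ by
\[
\exp\big(\lambda\kappa|I_t|+(e^\lambda-1)(1+o(1))m_t\big)\leq e^{\lambda\nu Z_t},\qquad\text{where }\nu=\rho^{1+o(1)}.
\]
By induction, $\Ex\exp(\nu^{-j}Z_{s+j}/L)\leq e^{1/L}$. So $Z_{s+j}\leq L^3\nu^j=n^{o(1)}\rho^j$ except with probability at most $e^{1-L^2}$.

(b) Define $Z'_t$ like $Z_t$, counting only nodes outside the community of $u$. In one round, the cone's nodes inside that community reach $O(n\qup|I_t|)$ outside nodes in expectation. The computation in (\ref{eq:Z}) therefore gives $\Ex Z_t\leq\rho^{t-s}$ and $\Ex Z'_{t+1}\leq\rho\,\Ex Z'_t+Cn\qup\rho^{t-s}$. Since $Z'_s=0$, the claim follows. \qed

Let $\xi=\eps/12$. Call $u$ \emph{slow from time $s$} if its cone has fewer than $n^\xi$ nodes at time $s+\lceil\eps\tau\rceil$.

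\begin{lemma}\label{lem:lower}
There is a constant $C_0$, independent of $\eps$, such that the following holds.
\begin{enumerate}
\item[(a)] Node $u$ is slow with probability at most $n^{-\xi}$.
\item[(b)] W.o.p., either $u$ is slow, or at time $s+\lceil L/\ln\rho+C_0\eps\tau\rceil$ its cone contains all but a small subset of some community. Under (\ref{eq:restricted}), ``some community'' can be replaced by $[n]$.
\end{enumerate}
\end{lemma}

\proof (a) Suppose that $x=|I_t|\leq\sqrt n$. Then $X=|N_{t+1}|$ has conditional mean at least $dx/3$, because $D\geq d/2$. Using $x(1-e^{-y/x})\geq1-e^{-y}$, we get
\[
\Ex\frac{x}{x+X}=\int_0^\infty e^{-y}\,\Ex e^{-yX/x}\,\mathrm{d}y
\leq\int_0^\infty e^{-y}e^{-\frac d3(1-e^{-y})}\,\mathrm{d}y
=\frac{1-e^{-d/3}}{d/3}\leq\frac1{1+d/6}\leq(1+d)^{-1/6}.
\]
After $\lceil\eps\tau\rceil$ rounds, the expectation of $|I_t|^{-1}\mathbf 1\{|I_t|\leq\sqrt n\}$ is thus at most $n^{-\eps/6}=n^{-2\xi}$. Markov's inequality gives (a).

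(b) Condition on the first $\lceil\eps\tau\rceil$ rounds of the exploration, and suppose that $u$ is not slow.

\emph{Reaching $n^{1-\xi}$ nodes.} As long as $|I_t|\leq n^{1-\xi}$, (\ref{eq:Z}) and (\ref{eq:error}) show that $Z_t$ satisfies Lemma \ref{lem:growth} with $\nu=\rho^{1-o(1)}$ and $K=Cn^{1-\xi}$. Its initial value is at least $cn^\xi$. For $j=\lceil L/\ln\rho\rceil$ we have $K\nu^{-j}=o(1)$. So after $j$ more rounds, w.o.p.\ the cone has more than $n^{1-\xi}$ nodes. At least $n^{1-2\eps}$ of them lie in one community.

\emph{Filling a community.} We claim that if the cone has at least $n^{1-2\eps}$ nodes in $V_i$, then w.o.p.\ it contains all but a small subset of $V_i$ after $O(\eps\tau)$ more rounds. Let $x_t=|I_t\cap V_i|$. In round $t+1$, the missing nodes of $V_i$ join independently, each with probability at least $1-e^{-x_t\pup/2}$.

Put $x^*=n/(2r(1+d))$. While $x_t\leq x^*$, we have $x_t\pup\leq1/2$ and at least half of $V_i$ is missing, so the expected increase is at least $x_tn\pup/(8r)$. Hence Lemma \ref{lem:growth} applies to $x_t$ with $K=n$ and $\nu=1+cd$. Choose $j=O(\eps\tau)$ with $\nu^j\geq n^{3\eps}$. After $j$ rounds, w.o.p.\ $x_t>x^*$.

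If $d\leq1$, this already means $x_t\geq cn$. If $d>1$, then $x_t\pup\geq c$, and w.o.p.\ one more round gives $x_t\geq cn$. From then on, each missing node of $V_i$ joins with probability at least $1-e^{-cd}$ per round. Since $d\tau\geq L$, the number still missing after $\lceil\eps\tau\rceil$ further rounds is dominated by a binomial variable with parameters $n$ and $n^{-c\eps}$. This proves the claim.

\emph{Reaching the other communities.} Assume (\ref{eq:restricted}). Once half of one community is in the cone, every missing node of another community joins with probability at least $1-\exp(-cdn^{-\eps})$ per round. Over $\lceil\eps\tau\rceil$ rounds this gives probability at least $n^{-\eps}$. So w.o.p.\ the cone then has at least $n^{1-2\eps}$ nodes in every community, and we apply the claim again. \qed

\subsection{Flooding: Proof of Theorem \ref{thm:flood}}\label{app:flood}

The nodes that hold the record of $u$ form the cone of $u$ from time $t_1$. Let $S$ be the set of nodes that are slow from time $t_1$. It is determined by $E_1,\dots,E_{t_2}$, and it is small w.h.p.\ by Lemma \ref{lem:lower}(a) and Markov's inequality.

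Let $t_3=t_1+\lceil L/\ln\rho+C_0\eps\tau\rceil$, and let $U_u$ be the set of nodes that lack the record of $u$ at time $t_3$. By Lemma \ref{lem:lower}(b) and a union bound, w.o.p.\ all the sets $U_u$ with $u\notin S$ are small, with a common exponent. Condition on such a history up to time $t_3$.

Put $t_4=t_3+1+\lceil\eps\tau\rceil$, and let $k$ be the constant that Lemma \ref{lem:meet} gives for these sets. Suppose that in $(t_3+1,t_4]$ a node meets at least $k$ nodes in total, but fewer than $k$ nodes of each $U_u$ with $u\notin S$. Then it meets a holder of each of these records, so it is informed at time $t_4$. By Lemma \ref{lem:meet}, a given node fails this condition with probability at most $n^{-\eps+o(1)}+n\cdot n^{-3}$. By Markov's inequality, w.h.p.\ the set of uninformed nodes is small at time $t_4=L/\ln\rho+O(\eps\tau)$.

Condition on such a history up to time $t_4$. For every $v$, the sum of $b_{uv}$ over the informed nodes $u\neq v$ is $(1-o(1))d$. If $C_1$ is large enough, then $T-t_4-1\geq(1+\eps)L/d$. So $v$ meets no informed node in $(t_4+1,T]$ with probability at most $n^{-1-\eps+o(1)}$. A union bound over $v$ completes the proof. \qed

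\subsection{Clustering: Proof of Theorem \ref{thm:cluster}}\label{app:cluster}

Let $g=|A_{\ell^*}-B_{\ell^*}|$, and let $\mathbf A$ be the adjacency matrix of $H$. Let $Q$ be the block-constant matrix that agrees with $\Ex\mathbf A$ off the diagonal. Its rank is at most $r$. Call a node \emph{typical} if its number of $H$-neighbors is within $g\Lambda/8$ of $A_{\ell^*}\Lambda$ in its own community, and within $g\Lambda/8$ of $B_{\ell^*}\Lambda$ in each other community. W.h.p.\ $S$ is small and the following hold.
\begin{enumerate}
\item[(H1)] $\|\mathbf A-Q\|=O(\sqrt\Lambda)$.
\item[(H2)] The set of atypical nodes is small.
\item[(H3)] Every set of $k\leq n/\sqrt\Lambda$ nodes spans at most $g\Lambda k/50$ edges of $H$.
\end{enumerate}
Property (H1) follows from Lemma \ref{lem:spectral}. A node is atypical with probability $e^{-\Omega(\Lambda)}=n^{-\Omega(1)}$, so (H2) follows from Markov's inequality. For (H3), a set of $k$ nodes spans $O(k^2\Lambda/n)$ edges in expectation. The probability that some set of size $k$ violates (H3) is therefore at most
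\[
\left(\frac{en}k\right)^k\big(O(k/n)\big)^{g\Lambda k/50}\leq(k/n)^{g\Lambda k/100}\leq\Lambda^{-g\Lambda k/200},
\]
and the sum over $k$ is $n^{-\omega(1)}$. The rest of the proof is deterministic.

\emph{The set $W$.} Let $W_0$ consist of $S$ and the atypical nodes. Starting from $W_0$, repeatedly add any node with at least $g\Lambda/8$ neighbors in the current set, and let $W$ be the final set. If $W_0$ is empty, so is $W$. Otherwise, $|W_0|$ additions would produce $2|W_0|$ nodes spanning at least $g\Lambda|W_0|/8$ edges, against (H3). Thus $|W|\leq2|W_0|$ and $W$ is small. Every node outside $W$ is typical and has fewer than $g\Lambda/8$ neighbors in $W$.

\emph{Steps 1 and 2.} Fix any $U\supseteq[n]\setminus S$. Property (H1) passes to the principal submatrices $\mathbf A_U$ and $Q_U$. The approximation $Y$ from Step 1 satisfies $\|Y-\mathbf A_U\|\leq\|Q_U-\mathbf A_U\|$, and $Y-Q_U$ has rank at most $2r$. Hence
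\[
\|Y-Q_U\|_F^2\leq8r\|\mathbf A_U-Q_U\|^2=O(\Lambda).
\]
The rows of $Q_U$ take one value for each community. These $r$ \emph{centers} are at mutual distance $\Theta(\Lambda/\sqrt n)$, which is much larger than $R$. Call a row of $Y$ \emph{close} if it is within distance $R$ of its center. The number $z$ of rows that are not close is $O(\Lambda/R^2)=O(n\Lambda^{-0.8})$.

A ball of radius $2R$ contains close rows of at most one community. If it is centered at a close row, it contains all close rows of that community. At each of the $r$ iterations there is therefore a community with no assigned close row, so the chosen ball contains at least $n/r-|S|-z$ unassigned rows. At least $n/r-|S|-2z$ of them belong to a single community. This is more than half of that community, so the $r$ iterations select distinct communities. After Step 2, at most $r(|S|+2z)\leq n/(2\sqrt\Lambda)$ nodes are misplaced.

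\emph{Step 3.} Let $X$ and $X'$ be the sets of misplaced nodes outside $W$ before and after one iteration, and suppose $|X|\leq n/(2\sqrt\Lambda)$. With respect to the true communities, a typical node prefers its own community to any other by a margin of at least $3g\Lambda/4$. A neighbor that is misplaced or missing from $U$ changes this margin by at most $2$. So every node of $X'$ has at least $3g\Lambda/8$ neighbors in $X\cup W$, and hence at least $g\Lambda/4$ neighbors in $X$.

If $X$ is empty, then so is $X'$. Otherwise, suppose $|X'|>|X|/2$. The union of $X$ with $\lceil|X|/2\rceil$ nodes of $X'$ has at most $2|X|$ nodes and spans at least $g\Lambda|X|/16$ edges, against (H3). Thus $|X'|\leq|X|/2$, and after $\lceil\log_2n\rceil$ iterations no node outside $W$ is misplaced. \qed

\subsection{Weighted Vote: Proof of Theorem \ref{thm:vote}}\label{app:vote}

The set $W$ does not depend on the identifiers. With probability $1-O(|W|/n)$, for every $i$ the smallest identifier in $V_i\cup W$ belongs to a node of $V_i\setminus W$. By Theorem \ref{thm:cluster}, the class that an informed node computes for $V_i$ contains $V_i\setminus W$ and is contained in $V_i\cup W$. So all informed nodes find the same smallest identifier in it, and these identifiers differ for different $i$. By Theorem \ref{thm:flood}, w.h.p.\ all nodes are informed.

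Now condition on $E_1,\dots,E_{t_2}$, which fixes $W$. We may assume that $W$ is small and that $E_{t_2}$ has maximum degree at most $\sqrt n$. Put $j=T-t_2-M$. If $C_1$ is large enough, then $j\geq(1+2\eps)L/(hd)$.

Fix $v\in V_i$ and $i'\neq i$. Let $\Delta$ be the total weight that $v$ gives to $V_i\setminus W$, minus the total weight it gives to $V_{i'}\setminus W$. This variable does not refer to the records that $v$ has received. The types of distinct pairs are independent. Each of the two sets contains $(1-o(1))n/r$ nodes that are not linked to $v$ in round $t_2$, and the remaining pairs have type $0$. By (\ref{eq:types}) and (\ref{eq:weights}),
\[
\Ex e^{-\Delta}\leq\exp\big(-dj\,((1-\eps)h-o(1))\big)\leq n^{-1-\eps/2}.
\]

By Lemma \ref{lem:meet}, there is a constant $k$ such that $v$ meets fewer than $k$ nodes of $W$ in $(t_2,T]$, except with probability $n^{-3}$. Only these nodes of $W$ can have nonzero weight. However they are distributed among the classes, they change the difference between two class weights by at most the constant $k'=k\max_\ell|w_\ell|$. Finally, $\Prob{\Delta\leq k'}\leq e^{k'}n^{-1-\eps/2}$. A union bound over $v$ and $i'$, together with Theorems \ref{thm:flood} and \ref{thm:cluster}, completes the proof. \qed

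\subsection{Polynomial Gaps: Proof of Theorem \ref{thm:min}}\label{app:min}

Let $\eps'=c\eps$ and $t'=\lceil L/\ln\rho+C_0\eps'\tau\rceil$, where $c\leq1$ is small enough that $\rho^{t'}\leq n^{1+\eps/4}$. All cones in this proof start at time $0$. By Lemma \ref{lem:upper}(b), the expected number of nodes that a cone has outside its own community at time $t'$ is
\begin{equation}\label{eq:leak}
O(dt'\,n^{-\eps}\rho^{t'})\leq n^{1-\eps/2}.
\end{equation}

Let $u_i$ be the node with the smallest identifier $z_i$ in $V_i$. The identifiers are independent of the graph. By Lemma \ref{lem:lower}, applied with $\eps'$, w.h.p.\ the cone of $u_i$ at time $t'$ contains all but a small subset of some community. By (\ref{eq:leak}) and Markov's inequality, w.h.p.\ that community is $V_i$.

The nodes with identifiers smaller than $z_i$ lie outside $V_i$, and their expected number is less than $r$. By (\ref{eq:leak}), w.h.p.\ their cones together cover only a small subset of $V_i$. The label of a node is the smallest identifier among the nodes whose cones contain it. Hence, w.h.p., for every $i$ all but a small subset of $V_i$ have label $z_i$ at time $t'$.

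Condition on such a history, with $E_{t'}$ of maximum degree at most $\sqrt n$, and fix $v\in V_i$. Its voters are exactly the nodes it meets in the final period that were not its neighbors in round $t'$. The expected number of voters with a label other than $z_i$ is $n^{-\Omega(1)}$, since they lie in a small subset of $V_i$ or in another community. The expected number with label $z_i$ is at least $(1+\eps-o(1))L$. By Lemma \ref{lem:meet}, for a large enough constant $k$, there are fewer than $k$ voters of the first kind and more than $k$ of the second, except with probability $n^{-1-\eps+o(1)}$. A union bound over $v$ completes the proof. \qed

\section{Proofs of the Lower Bound}

\subsection{The Centralized Bound: Proof of Theorem \ref{thm:central}}\label{app:central}

Here $hd\leq\ln\rho\leq\ln(1+Cd)$, so $d$ and $D$ are bounded. Let $T=\lfloor(1-\eps)L/(hd)\rfloor$. Choose a constant $M$ such that
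\[
h_M:=\sum_{\ell\geq1}(A_\ell+B_\ell)-2\sum_{\ell\leq M}\sqrt{A_\ell B_\ell}\ \leq\ (1+\eps/2)h .
\]
Call a pair \emph{empty} if its link is absent in all rounds $1,\dots,T$. Call it an \emph{$\ell$-pair} if its link is present in exactly $\ell$ rounds, which are consecutive and include neither round $1$ nor round $T$. Each of the $T-\ell-1$ possible trajectories of an $\ell$-pair has the same probability,
\[
(1-\pi_e)\,b_e(1-\delta_e)^{\ell-1}\delta_e\,(1-b_e)^{T-\ell-2}.
\]

Fix sets $U_1\subseteq V_1$ and $U_2\subseteq V_2$, each of size $\lceil n^{1-\eps/4}\rceil$. Put $k_\ell=\lfloor dT\sqrt{A_\ell B_\ell}\rfloor=O(L)$. Call $u\in U_1\cup U_2$ \emph{tied} if, towards each of $V_1\setminus U_1$ and $V_2\setminus U_2$, it has exactly $k_\ell$ $\ell$-pairs for every $\ell\leq M$, and all its other pairs towards these sets are empty. By the multinomial formula and Stirling's formula,
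\[
\Prob{u\text{ is tied}}\geq e^{-dT\sum_\ell(A_\ell+B_\ell)-o(L)}\prod_{\ell\leq M:\ k_\ell>0}\frac{(dTA_\ell)^{k_\ell}(dTB_\ell)^{k_\ell}}{(k_\ell!)^2}
\geq e^{-dTh_M-o(L)}\geq n^{-1+\eps/2}.
\]
These events involve disjoint sets of pairs for different $u$. So w.o.p.\ each of $U_1$ and $U_2$ has at least $n^{\eps/4}/2$ tied nodes. Independently of the ties, a node has a nonempty pair inside $U_1\cup U_2$ with probability at most $n^{-\eps/4+o(1)}$. By Markov's inequality, w.h.p.\ each of $U_1$ and $U_2$ has at least $k=n^{\eps/4}/4$ tied nodes with no such pair.

Exchanging the communities of two of these nodes, one from each side, leaves the probability of $E_1,\dots,E_T$ unchanged. Thus w.h.p.\ at least $k$ partitions have the same likelihood as the planted one.

Since nodes are anonymous, the success probability is the same for every planted partition, so we may draw the partition uniformly at random. W.h.p.\ its posterior probability given $E_1,\dots,E_T$ is then at most $1/k$. Given the graph and the protocol's randomness, the output partition is correct with probability equal to its posterior probability. So the probability of being correct with an output of posterior probability at most $1/k$ is itself at most $1/k$. The success probability is therefore $n^{-\Omega(1)}$. \qed

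\subsection{The Variance Bound: Proof of Theorem \ref{thm:variance}}\label{app:variance}

Let $X_e\in\{0,1\}^t$ be the trajectory of the pair $e$. Let $\omega_u$ consist of the random bits of $u$ and, for each round, a random order of the other nodes, which determines how the links of $u$ are presented to it. Then $F=\sum_vf_v$ is a function of the independent variables $X_e$ and $\omega_u$. Note that $\Prob{X_e\neq0}\leq\pi_e+tb_e\leq n^{-1+o(1)}$.

Put $\eta=1/L$. Let $G^+$ be the dynamic graph with independent trajectories $X_e^+$, where
\[
\Prob{X^+_e=x}=\frac{\Prob{X_e=x}}{1-\eta}\qquad\text{for }x\neq0,
\]
and the remaining probability is on $x=0$. Let $\chi_e$ be independent indicators with mean $1-\eta$. The trajectory $\chi_eX_e^+$ has the law of $X_e$, so we may take $X_e=\chi_eX^+_e$.

\emph{Step 1: the cones of $G^+$ are small.} In $G^+$, a link is present in a given round with probability $\pi_e/(1-\eta)$. Given that it was absent in one or more immediately preceding rounds, it is present with probability at most
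\[
\frac{b_e}{(1-\eta)\Prob{X_e^+=0}}=(1+o(1))b_e .
\]
So Lemma \ref{lem:upper}(a) applies. W.o.p.\ every cone of $G^+$ from time $0$ has at most $K=n^{1-\eps+o(1)}$ nodes at time $t$.

\emph{Step 2: the variance given $G^+$.} Fix a graph $G^+$ with this property. Let $P(v)$ be the set of nodes whose cone in $G^+$ contains $v$ at time $t$. Every link of the actual graph is a link of $G^+$. Hence the state of $v$ depends only on the $\omega_u$ with $u\in P(v)$, and on the $\chi_e$ with an endpoint of $e$ in $P(v)$. Each of the independent variables $\omega_u,\chi_e$ therefore affects at most $2K$ of the functions $f_v$.

Take the Hoeffding decomposition with respect to these variables. For each $J\neq\emptyset$, at most $2K$ of the components $f_v^J$ are nonzero. By the Cauchy--Schwarz inequality, $(F^J)^2\leq2K\sum_v(f^J_v)^2$. Taking expectations and summing over $J$ gives
\[
\Var(F\mid G^+)\leq2K\sum_v\Var(f_v\mid G^+)\leq2Kn .
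\]
For any other $G^+$ the conditional variance is at most $n^2$. Thus $\Ex\,\Var(F\mid G^+)\leq2Kn+1$.

\emph{Step 3: the variance explained by $G^+$.} For any function $\varphi$ of one trajectory,
\[
\Ex\,\Var(\varphi(X_e)\mid X^+_e)=\eta(1-\eta)\,\Ex\big(\varphi(X^+_e)-\varphi(0)\big)^2=\eta\,\Ex\big(\varphi(X_e)-\varphi(0)\big)^2\geq\eta\,\Var\,\varphi(X_e).
\]
If $\varphi(X_e)$ has mean zero, it follows that
\begin{equation}\label{eq:contract}
\Ex\big(\Ex[\varphi(X_e)\mid X^+_e]\big)^2\leq(1-\eta)\,\Ex\,\varphi(X_e)^2 .
\end{equation}

Now let $F^J$ denote the Hoeffding components of $F$ with respect to the original variables $X_e,\omega_u$. If $J$ contains some $\omega_u$, then $\Ex[F^J\mid G^+]=0$. Otherwise $\Ex[F^J\mid G^+]$ is a function of the $X_e^+$ with $X_e\in J$, and it has mean zero in each of them. These functions are therefore orthogonal for distinct $J$.

For such a $J\neq\emptyset$, pick $X_e\in J$ and apply (\ref{eq:contract}) to $F^J$ with the variables of all other pairs fixed. By Jensen's inequality, conditioning further down to $G^+$ can only decrease the second moment. So $\Ex(\Ex[F^J\mid G^+])^2\leq(1-\eta)\Ex(F^J)^2$. Summing over $J\neq\emptyset$ gives $\Var(\Ex[F\mid G^+])\leq(1-\eta)\Var F$.

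By the law of total variance and Step 2,
\[
\Var F\leq\eta^{-1}\,\Ex\,\Var(F\mid G^+)\leq L(2Kn+1)=n^{2-\eps+o(1)} .
\]
\qed

\subsection{The Flooding Bound: Proof of Theorem \ref{thm:causal}}\label{app:causal}

Fix the shared random string. All the bounds below are uniform in it. Let
\[
T=\lfloor(1-\eps)(L/\ln\rho+L/d)\rfloor,\qquad t=\min\{T,\lfloor(1-\eps/2)L/\ln\rho\rfloor\}.
\]
We define a variable $Y_v$, which is a function of the state of $v$ after round $t$ and is either a label or the symbol $\bot$.

If $t=T$, let $Y_v$ be the output of $v$.

If $t<T$, then $T>(1-\eps/2)L/\ln\rho$. This gives $d<(2/\eps)\ln\rho$, so $d$ and $D$ are bounded. Also $T-t\leq(1-\eps)L/d$, because $L/\ln\rho\to\infty$. If $v$ has a link in round $t$, put $Y_v=\bot$. Otherwise, let $Y_v$ be the label that $v$ would output if it had no link in rounds $t+1,\dots,T$. A node has no link in round $t$ with probability at least $e^{-2D}$.

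In both cases $\Prob{Y_v\neq\bot}\geq c_0$ for a constant $c_0>0$. The permutations of $[n]$ that map communities to communities act transitively on the nodes and preserve the law of the process. Hence all the $Y_v$ have the same distribution. We define two sets of nodes $U$ and $U'$.
\begin{itemize}
\item Suppose that some label $z$ has probability at least $c_0/3$. Let $U$ and $U'$ be the sets of nodes with $Y_v=z$ in $V_1$ and in $V_2$, respectively.
\item Otherwise, split the labels into two groups, each of probability at least $c_0/3$. This can be done by adding labels to the first group until its probability reaches $c_0/3$. Let $U$ and $U'$ be the sets of nodes of $V_1$ with $Y_v$ in the first and in the second group, respectively.
\end{itemize}
In either case, the labeling is not good if some $u\in U$ outputs $Y_u$ and some $u'\in U'$ outputs $Y_{u'}$. Both sets have expected size at least $c_0n/(3r)$. By Theorem \ref{thm:variance}, applied with $\eps/2$, and Chebyshev's inequality, w.h.p.\ both have at least $c_0n/(6r)$ nodes. If $t=T$, we are done.

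Otherwise, call $v$ \emph{silent} if it meets no node in $(t,T]$. A silent node with $Y_v\neq\bot$ has no link in these rounds, so it outputs $Y_v$. The set of silent nodes is independent of $U$ and $U'$. Each node is silent with the same probability
\[
x\geq e^{-(1+o(1))d(T-t)}\geq n^{-1+\eps-o(1)} .
\]
Two distinct nodes $u,v$ are both silent with probability $x^2(1-b_{uv})^{-(T-t)}\leq x^2(1+n^{-1+o(1)})$. By Chebyshev's inequality, a given set of $\Omega(n)$ nodes has no silent node with probability at most $O(1/(xn))+n^{-1+o(1)}=n^{-\Omega(1)}$. So w.h.p.\ both $U$ and $U'$ contain a silent node, and the labeling is not good. \qed

\end{document}
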